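\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\condEE}[2]{\mathbb{E}\left[#1\,\middle|\,#2\right]}
\newcommand{\rnd}[1]{\mathbf{#1}}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\combcascade}{\texttt{CombCascade}}

\title{Combinatorial Cascading Bandits: A Short Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the gap-dependent regret bound of Kveton, Wen, Ashkan, and Szepesv\'ari for \emph{combinatorial cascading bandits}. We count how often each suboptimal item is observed, and show that the regret is at most a sum of square roots of these counts and at least a linear function of them. The inequality of arithmetic and geometric means then gives the theorem. The proof has no prefixes, no hierarchy of events, and no sampling thresholds, and its only external tool is Hoeffding's inequality. The algorithm and the assumptions are unchanged. The leading factor improves from $4272 / f^\ast$ to $24$, where $f^\ast \leq 1$ is the optimal expected reward. The gap-free bound follows in one more line.
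\end{abstract}

\section{Introduction}

In a \emph{combinatorial cascading bandit} \cite{kveton15combinatorial}, an agent repeatedly picks a feasible tuple of at most $K$ out of $L$ unreliable items. It is rewarded when none of them fails, and it sees the items only up to the first failure. A packet sent along a path of unreliable links is the standard example.

Kveton \etal~\cite{kveton15combinatorial} introduced this problem together with an optimistic algorithm, \combcascade. Their main result, Theorem 1 of \cite{kveton15combinatorial}, is that its regret in $n$ steps satisfies:
\begin{align}
  R(n) \leq \frac{K}{f^\ast} \sum_{e \in \tilde{E}} \frac{4272}{\Delta_{e, \min}} \log n + \frac{\pi^2}{3} L\,.
  \label{eq:original}
\end{align}
Here $f^\ast$ is the optimal expected reward, $\tilde{E}$ is the set of items outside the optimal solution, and $\Delta_{e, \min}$ is the smallest gap of a solution that contains $e$.

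Much of the work in proving \eqref{eq:original} goes into getting a single factor of $K$. The known proofs decide when an item has been observed often enough, and charge the regret of each step to the items that have not. The original proof does this with infinitely many thresholds \cite{kveton15tight}. The simplest later analysis that we know, by Wang and Chen \cite{wang17improving} as streamlined by Liu \etal~\cite{liu23contextual}, uses one threshold per item and shifts regret between items in every step. We show that no such accounting is needed.

In Section~\ref{sec:bandits}, we recall the problem and the algorithm. In Section~\ref{sec:analysis}, we prove a stronger form of \eqref{eq:original} and compare the proof with its predecessors. Our main tool is the \emph{self-bounding} argument, which we borrow from the analysis of follow-the-regularized-leader algorithms \cite{wei18more,zimmert19optimal,zimmert19beating}. In Section~\ref{sec:related}, we give the origin of each ingredient.

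\section{Combinatorial Cascading Bandits}
\label{sec:bandits}

The model, the algorithm, and the assumptions in this section are those of \cite{kveton15combinatorial}. Random variables are set in bold.

\subsection{Setting}

Let $E = \{1, \dots, L\}$ be the set of \emph{items}. The \emph{feasible set} $\Theta$ consists of nonempty tuples of distinct items, called \emph{solutions}. Every item belongs to some solution, and the longest solution has $K$ items. The \emph{weights} $\rnd{w}_t(e)$, for $t \geq 0$ and $e \in E$, are independent Bernoulli variables with unknown means $\bar{w}(e)$.

At step $t \geq 1$, the agent picks $\rnd{A}_t \in \Theta$ and earns $f(\rnd{A}_t, \rnd{w}_t)$, where:
\begin{align*}
  f(A, w) = \prod_{e \in A} w(e)\,.
\end{align*}
It \emph{observes} the weight of an item in $\rnd{A}_t$ exactly when all earlier items in $\rnd{A}_t$ have weight one. We write $\rnd{S}_t$ for the set of observed items. The \emph{history} $\cH_t$ consists of $\rnd{A}_1, \dots, \rnd{A}_t$ and everything observed before step $t$. It is independent of $\rnd{w}_t$.

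The \emph{optimal solution} $A^\ast$ maximizes $f(A, \bar{w})$ over $\Theta$. It is assumed to be unique as a set, with $f^\ast = f(A^\ast, \bar{w}) > 0$. The \emph{gap} of solution $A$ is $\Delta_A = f^\ast - f(A, \bar{w}) \in [0, 1]$, and the \emph{regret} is:
\begin{align*}
  R(n) = \EE{\sum_{t = 1}^n \big(f(A^\ast, \rnd{w}_t) - f(\rnd{A}_t, \rnd{w}_t)\big)}
  = \EE{\sum_{t = 1}^n \Delta_{\rnd{A}_t}}\,.
\end{align*}

\subsection{\combcascade{} Algorithm}

The algorithm starts by observing all of $\rnd{w}_0$. Let $\rnd{T}_t(e)$ be the number of observations of item $e$ by the end of step $t$, so that $\rnd{T}_0(e) = 1$, and let $\hat{\rnd{w}}_s(e)$ be the mean of its first $s$ observations. At step $t$, \combcascade{} picks a maximizer $\rnd{A}_t$ of $f(A, \rnd{U}_t)$ over $A \in \Theta$, where:
\begin{align*}
  \rnd{U}_t(e) = \min \left\{\hat{\rnd{w}}_{\rnd{T}_{t - 1}(e)}(e) + c_{t - 1, \rnd{T}_{t - 1}(e)}, \ 1\right\}\,,
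  \qquad c_{t, s} = \sqrt{\frac{1.5 \log t}{s}}\,.
\end{align*}
Ties can be broken by any rule. Since $c_{0, s}$ is undefined, we let $\rnd{A}_1$ be arbitrary.

\subsection{Disjunctive Objective}

In the \emph{disjunctive} variant, the reward is $f_\vee(A, w) = 1 - f(A, 1 - w)$, the items are observed up to the first weight of one, and the algorithm maximizes $f_\vee(A, \rnd{U}_t)$. The bound \eqref{eq:original} is stated and proved for $f$, and this variant is the subject of a separate remark in \cite{kveton15combinatorial}. We treat it in Appendix~\ref{sec:disjunctive}, on which nothing else depends.

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:upper} contains our two bounds. Section~\ref{sec:discussion} compares their proofs with earlier ones.

\subsection{Upper Bounds}
\label{sec:upper}

Let $\tilde{E} = E \setminus A^\ast$ be the set of \emph{suboptimal items}. Because $A^\ast$ is unique, every solution that contains an item $e \in \tilde{E}$ has a positive gap. So the \emph{minimum gap} of $e$ is:
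\begin{align*}
  \Delta_{e, \min} = \min \{\Delta_A: A \in \Theta, \ e \in A\} > 0\,.
\end{align*}
The next theorem implies \eqref{eq:original}, since $f^\ast \leq 1$ and $3 < \pi^2 / 3$.

\begin{theorem}
\label{thm:gap}
For every $n \geq 1$, \combcascade{} satisfies
$\displaystyle R(n) \leq K \sum_{e \in \tilde{E}} \frac{24}{\Delta_{e, \min}} \log n + 3 L$.
\end{theorem}

\begin{proof}
There is no regret when $L = 1$, so let $L \geq 2$. Call a step $t \leq n$ \emph{good} if $t \geq 3$ and:
\begin{align}
  0 \leq \rnd{U}_t(e) - \bar{w}(e) \leq \sqrt{\frac{6 \log n}{\rnd{T}_{t - 1}(e)}} \quad \text{for all } e \in E\,.
  \label{eq:good}
\end{align}
The history $\cH_t$ determines whether $t$ is good. We use two facts, each proved in a few lines in Appendix~\ref{sec:lemmas}. The first is a union bound and the second is a telescoping sum.

\begin{lemma}
\label{lem:bad}
In expectation, at most $2 L + 2$ of the $n$ steps are not good.
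\end{lemma}

\begin{lemma}
\label{lem:step}
If step $t$ is good, then
$\displaystyle \Delta_{\rnd{A}_t} \leq
\condEE{\sum_{e \in \rnd{S}_t \setminus A^\ast} \sqrt{\frac{6 \log n}{\rnd{T}_{t - 1}(e)}}}{\cH_t}$.
\end{lemma}

Let $\hat{R} = \mathbb{E}\big[\sum_{t \text{ good}} \Delta_{\rnd{A}_t}\big] \leq n$. By Lemma~\ref{lem:bad}, $R(n) \leq \hat{R} + 3 L$. Let $\rnd{N}_e$ be the number of good steps in which item $e$ is observed. In the $j$-th of these steps, $\rnd{T}_{t - 1}(e) \geq j$. So Lemma~\ref{lem:step}, the tower rule, and $\sum_{j = 1}^N j^{-1 / 2} \leq 2 \sqrt{N}$ bound $\hat{R}$ from above:
\begin{align}
  \hat{R} \leq \EE{\sum_{e \in \tilde{E}} \sum_{j = 1}^{\rnd{N}_e} \sqrt{\frac{6 \log n}{j}}}
  \leq \EE{\sum_{e \in \tilde{E}} \sqrt{24 \, \rnd{N}_e \log n}}\,.
  \label{eq:above}
\end{align}
The same counts bound $\hat{R}$ from below. The set $\rnd{S}_t \setminus A^\ast$ has at most $K$ items and each has $\Delta_{e, \min} \leq \Delta_{\rnd{A}_t}$, so:
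\begin{align}
  \hat{R} \geq \EE{\sum_{t \text{ good}} \ \sum_{e \in \rnd{S}_t \setminus A^\ast} \frac{\Delta_{e, \min}}{K}}
  = \EE{\sum_{e \in \tilde{E}} \frac{\Delta_{e, \min} \rnd{N}_e}{K}}\,.
  \label{eq:below}
\end{align}
Now apply $2 \sqrt{x y} \leq x + y$ to each term of \eqref{eq:above}, and then use \eqref{eq:below}:
\begin{align}
  2 \hat{R} \leq
  \EE{\sum_{e \in \tilde{E}} \left(\frac{\Delta_{e, \min} \rnd{N}_e}{K} + \frac{24 K \log n}{\Delta_{e, \min}}\right)}
  \leq \hat{R} + \sum_{e \in \tilde{E}} \frac{24 K \log n}{\Delta_{e, \min}}\,.
  \label{eq:absorb}
\end{align}
Subtracting $\hat{R}$ from both sides proves the theorem.
\end{proof}

The gap-free bound needs only \eqref{eq:above}. It implies Theorem 2 of \cite{kveton15combinatorial}, which has $131 / \sqrt{f^\ast}$ in place of $5$.

\begin{theorem}
\label{thm:free}
For every $n \geq 1$, \combcascade{} satisfies $R(n) \leq 5 \sqrt{K L n \log n} + 3 L$.
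\end{theorem}

\begin{proof}
Since $\sum_e \rnd{N}_e \leq K n$, the Cauchy--Schwarz inequality gives $\sum_e \sqrt{\rnd{N}_e} \leq \sqrt{K L n}$ in \eqref{eq:above}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

The proof in \cite{kveton15combinatorial} first replaces each solution by a prefix that is likely to be fully observed, at the price of the factor $1 / f^\ast$. It then runs the counting argument of \cite{kveton15tight}. This takes an infinite family of events, two tuned sequences of constants, a lemma that the events are exhaustive, and a lemma about sums over sorted gaps. None of these appears above.

The closest analysis is that of Liu \etal~\cite{liu23contextual}. They pass from observation probabilities to observed items by the tower rule, as we do, and then follow the \emph{reverse amortization} of Wang and Chen \cite[Appendix B.2]{wang17improving}. In that argument, a share of the gap is subtracted from the error of each item in each step. One then defines a sampling threshold and a piecewise charge for each item, checks case by case that the charge covers the shifted error, and sums the charges up to the threshold. The gap-free bound needs a further split at a tuned gap.

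Our proof also absorbs half of the regret, but it does so once, after the sum over time has been taken. At that point only the totals $\rnd{N}_e$ remain, and \eqref{eq:absorb} holds whatever their values are. The threshold, the charge, and the cases are thus all replaced by \eqref{eq:below} and \eqref{eq:absorb}. The logarithmic bound costs two displayed lines more than the routine square-root estimate \eqref{eq:above}.

The bounds in \cite{wang17improving,liu23contextual} also differ from \eqref{eq:original} in that they sum over all items that can be observed in a suboptimal solution, including items of $A^\ast$. As stated, they therefore do not imply \eqref{eq:original}. For instance, let $\Theta$ consist of $(1, \dots, K)$ and $(1, \dots, K - 1, K + 1)$, where $\bar{w}(K + 1) = 1 - \Delta$ and all other means are one. Then $f^\ast = 1$ and their bounds are of order $(K^2 / \Delta) \log n$, while \eqref{eq:original} and Theorem~\ref{thm:gap} are of order $(K / \Delta) \log n$.

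\section{Related Work}
\label{sec:related}

The problem, the algorithm, and the bound \eqref{eq:original} are due to Kveton \etal~\cite{kveton15combinatorial}. So is the idea of canceling the items that $\rnd{A}_t$ shares with $A^\ast$, which we use in Lemma~\ref{lem:step}. Lemma~\ref{lem:bad} is the usual union bound for optimistic algorithms \cite{auer02finitetime}, and summing $j^{-1 / 2}$ as in \eqref{eq:above} is standard in gap-free analyses.

Wang and Chen \cite{wang17improving} had already removed the factor $1 / f^\ast$, in a bound that sums over all items and has leading constant $576$. The telescoping sum in Lemma~\ref{lem:step} is how they verify their smoothness condition for cascades. Exchanging the probability of an observation for its indicator is what Liu \etal~\cite{liu23contextual} call \emph{triggering probability equivalence}. Perrault \etal~\cite{perrault20budgeted} also simplified the analysis of Wang and Chen, in the context of influence maximization. Reverse amortization remains in use in later extensions \cite{liu24multivariant}. Kaluguri and Karamchandani \cite{kaluguri26cascading} recently used a similar telescoping sum for cascades with noisy feedback, and got a bound in terms of the smallest gap overall.

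Playing an upper bound such as \eqref{eq:above} against a lower bound such as \eqref{eq:below} is the self-bounding technique of Wei and Luo \cite{wei18more} and Zimmert and Seldin \cite{zimmert19optimal}. Zimmert \etal~\cite{zimmert19beating} applied it to a follow-the-regularized-leader algorithm for semi-bandits. So none of our ingredients is new by itself. Our contribution is to notice that self-bounding, applied to the numbers of observations, replaces the whole counting argument for \combcascade. We are not aware of an earlier proof of \eqref{eq:original} along these lines.

\section{Conclusions}

We derive the gap-dependent bound for \combcascade{} from a union bound, a telescoping sum, and a comparison of two inequalities for the same counts. The proof keeps the item-specific gaps, the restriction to suboptimal items, and the linear dependence on $K$, and it lowers the constants. We do not claim that the constant $24$ is optimal. Like the original proof, ours relies on the independence of the weights.

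\begin{thebibliography}{99}

\bibitem{auer02finitetime}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning}, 47:235--256, 2002.

\bibitem{hoeffding63probability}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{kaluguri26cascading}
Y.~Kaluguri and N.~Karamchandani.
Cascading bandits with noisy observations: Algorithms and regret bounds.
arXiv:2610.29381, 2026.

\bibitem{kveton15combinatorial}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Combinatorial cascading bandits.
In \emph{NIPS}, 2015. arXiv:1507.04208.

\bibitem{kveton15tight}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem{liu23contextual}
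X.~Liu, J.~Zuo, S.~Wang, J.~C.~S. Lui, M.~Hajiesmaili, A.~Wierman, and W.~Chen.
Contextual combinatorial bandits with probabilistically triggered arms.
In \emph{ICML}, 2023. arXiv:2303.17110.

\bibitem{liu24multivariant}
X.~Liu \etal{}
Combinatorial multivariant multi-armed bandits with applications to episodic reinforcement learning and beyond.
In \emph{ICML}, 2024. arXiv:2406.01386.

\bibitem{perrault20budgeted}
P.~Perrault, J.~Healey, Z.~Wen, and M.~Valko.
Budgeted online influence maximization.
In \emph{ICML}, 2020. arXiv:2604.19672.

\bibitem{wang17improving}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NIPS}, 2017. arXiv:1703.01610.

\bibitem{wei18more}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{COLT}, 2018.

\bibitem{zimmert19beating}
J.~Zimmert, H.~Luo, and C.-Y. Wei.
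Beating stochastic and adversarial semi-bandits optimally and simultaneously.
In \emph{ICML}, 2019. arXiv:1901.08779.

\bibitem{zimmert19optimal}
J.~Zimmert and Y.~Seldin.
An optimal algorithm for stochastic and adversarial bandits.
In \emph{AISTATS}, 2019.

\end{thebibliography}

\appendix

\section{Technical Lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
Whether $e$ is observed at step $t$ depends only on $\cH_t$ and the weights of the other items, and $\rnd{w}_t(e)$ is independent of these. So the successive observations of $e$, continued by fresh samples after step $n$, are i.i.d.\ with mean $\bar{w}(e)$. Hoeffding's inequality \cite{hoeffding63probability} says that $\mathbb{P}(|\hat{\rnd{w}}_s(e) - \bar{w}(e)| > c) \leq 2 \exp(-2 s c^2)$, which equals $2 (t - 1)^{-3}$ for $c = c_{t - 1, s}$.

Let $t \geq 3$. We have $1 \leq \rnd{T}_{t - 1}(e) \leq t$ and $2 c_{t - 1, s} \leq \sqrt{6 \log n / s}$. Hence \eqref{eq:good} can fail only if $|\hat{\rnd{w}}_s(e) - \bar{w}(e)| > c_{t - 1, s}$ for one of the $L t$ pairs with $e \in E$ and $s \leq t$. Including steps $1$ and $2$, the expected number of steps that are not good is at most:
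\[
  2 + \sum_{t \geq 3} \frac{2 L t}{(t - 1)^3}
  \leq 2 + \sum_{t \geq 3} \frac{3 L}{(t - 1)^2}
  = 2 + 3 L \left(\frac{\pi^2}{6} - 1\right)
  \leq 2 + 2 L\,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Condition on $\cH_t$ and write $\rnd{A}_t = (a_1, \dots, a_m)$. Let $V$ equal $\bar{w}$ on $A^\ast$ and $\rnd{U}_t$ elsewhere. For $e \in A^\ast$, the ratio $\bar{w}(e) / \rnd{U}_t(e)$ lies in $(0, 1]$, by \eqref{eq:good} and $f^\ast > 0$. Since $\rnd{A}_t$ maximizes $f(\cdot, \rnd{U}_t)$:
\begin{align*}
  f(\rnd{A}_t, V)
  = f(\rnd{A}_t, \rnd{U}_t) \prod_{e \in \rnd{A}_t \cap A^\ast} \frac{\bar{w}(e)}{\rnd{U}_t(e)}
  \geq f(A^\ast, \rnd{U}_t) \prod_{e \in A^\ast} \frac{\bar{w}(e)}{\rnd{U}_t(e)}
  = f^\ast\,.
\end{align*}
Changing $V$ into $\bar{w}$ one item at a time, we get:
\begin{align*}
  \Delta_{\rnd{A}_t} \leq f(\rnd{A}_t, V) - f(\rnd{A}_t, \bar{w})
  = \sum_{k = 1}^m \Big(\prod_{i < k} \bar{w}(a_i)\Big) \big(V(a_k) - \bar{w}(a_k)\big) \Big(\prod_{i > k} V(a_i)\Big)\,.
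\end{align*}
In the $k$-th term, the first factor is $\mathbb{P}(a_k \in \rnd{S}_t \mid \cH_t)$. The second is zero if $a_k \in A^\ast$ and obeys \eqref{eq:good} otherwise. The third lies in $[0, 1]$. This is the claim.
\end{proof}

\section{Disjunctive Objective}
\label{sec:disjunctive}

Define $A^\ast$ and the gaps from $f_\vee$, and let $g^\ast = f(A^\ast, 1 - \bar{w}) > 0$. The remark in \cite{kveton15combinatorial} is that \eqref{eq:original} holds with $g^\ast$ in place of $f^\ast$. Lemma~\ref{lem:bad} and \eqref{eq:below} are unchanged. In Lemma~\ref{lem:step}, a shared item cannot be canceled when $\rnd{U}_t(e) = 1$. So let $I = \{e \in \rnd{A}_t \cap A^\ast: \rnd{U}_t(e) < 1\}$, and let $V$ equal $\bar{w}$ on $I$ and $\rnd{U}_t$ elsewhere.

Multiply $f(\rnd{A}_t, 1 - \rnd{U}_t) \leq f(A^\ast, 1 - \rnd{U}_t)$ by $\prod_{e \in I} (1 - \bar{w}(e)) / (1 - \rnd{U}_t(e))$. In a good step, this gives $f(\rnd{A}_t, 1 - V) \leq f(A^\ast, 1 - V) \leq g^\ast$, and the same telescoping sum yields:
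\begin{align*}
  \Delta_{\rnd{A}_t} \leq f(\rnd{A}_t, 1 - \bar{w}) - f(\rnd{A}_t, 1 - V)
  \leq \condEE{\sum_{e \in \rnd{S}_t \setminus I} \big(\rnd{U}_t(e) - \bar{w}(e)\big)}{\cH_t}\,.
\end{align*}
The only new terms come from observed items $e \in A^\ast$ with $\rnd{U}_t(e) = 1$. Each such term equals $1 - \bar{w}(e)$, and by \eqref{eq:good} it occurs in at most $6 \log n / (1 - \bar{w}(e))^2$ good steps. Since $1 - \bar{w}(e) \geq g^\ast$, these terms add at most $6 K \log n / g^\ast$ to the right-hand side of \eqref{eq:above}. The step \eqref{eq:absorb} now gives:
\begin{align*}
  R(n) \leq K \sum_{e \in \tilde{E}} \frac{24}{\Delta_{e, \min}} \log n + \frac{12 K}{g^\ast} \log n + 3 L\,.
\end{align*}
Whenever there is at least one suboptimal item, this implies the disjunctive form of \eqref{eq:original}, with $36$ in place of $4272$. Taking $I = \emptyset$ instead gives \eqref{eq:above} with $E$ in place of $\tilde{E}$, so Theorem~\ref{thm:free} holds without change.

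\end{document}
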